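# Convolutional ResNets of Finite Width Do Not Collapse with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

As depth grows, the Gaussian process kernel of a ReLU network becomes constant and the condition number of its kernel matrices diverges. In fully connected networks, finite width speeds this collapse up to an exponential rate. We prove that in convolutional ResNets finite width stops it. For a random network with $L$ blocks, $C$ channels, a fixed balancing parameter and no internal normalization, the normalized last-layer kernel matrix has condition number of order $\min(L,C)^2$, with probability bounds that are uniform in depth. Both convolutions and skip connections are needed for this. We also prove that these networks are chaotic: their sensitivity to the input grows exponentially in $L/C$, whereas that of fully connected ResNets decays.

## 1 Introduction

The condition number of a kernel matrix governs how fast gradient descent fits the data, which makes it a standard measure of trainability. Barzilai et al. (2023) used it to ask what skip connections contribute to very deep convolutional networks. At infinite width and with a constant balancing parameter, they showed that the Gaussian process kernel matrices of both residual and plain networks tend to the all-ones matrix. Skip connections reduce a lower bound on the condition number, but both condition numbers diverge.

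The aim of such an analysis is to understand finite networks, and there the known picture is worse. In a fully connected network of width $C$, the angle between two inputs decays exponentially in $L/C$ (Jakub & Nica, 2024). The usual remedies normalize the layers, reshape the activation, or shrink the residual branch with depth.

We show that the convolutional ResNet of Barzilai et al. avoids collapse without any of these remedies. Our results, for a fixed data set and sufficiently many channels, are as follows.

1. We give matching upper and lower bounds, of order $\min(L,C)^2$, on the true condition number of the finite-width kernel matrix. They hold for the equivariant, trace and pooling heads, with no upper limit on depth.
2. We separate the roles of the two architectural ingredients. Without convolutions the condition number grows exponentially. Without skip connections the same quadratic law holds up to depths exponential in $C$, but the network eventually outputs zero.
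3. We prove that convolutional ResNets have a positive Lyapunov exponent, and fully connected ResNets a negative one.

All proofs are in the appendix.

## 2 Related Work

At infinite width, ReLU correlations approach one at rate $L^{-2}$ (Hayou et al., 2019), and Xiao et al. (2020) related condition numbers to trainability. Xiao et al. (2018) analyzed convolutional networks by spatial Fourier modes. Their analysis suggests that deep critical convolutional networks behave much like fully connected ones. Our results show that at finite width the two behave in opposite ways.

Finite-width norms undergo a slow multiplicative diffusion (Labatie, 2019; Hanin & Nica, 2020), and Li et al. (2022) described the diffusion of whole covariance matrices. Labatie's analysis covers convolutions and argues that unnormalized plain networks drift toward a degenerate signal. Jakub & Nica (2024) computed the finite-width drift of the angle between two inputs in fully connected networks. Our Proposition 4.2 is a residual version of their computation. Daneshmand et al. (2020) proved that linear fully connected networks collapse even with skip connections, and that batch normalization prevents this. Hayou & Yang (2023) studied the nondegenerate limit given by branches scaled as $L^{-1/2}$. More recently, Kogler et al. (2026) computed Lyapunov exponents for norms in leaky ReLU networks, and Caesar (2026) studied finite-width shifts of the edge of chaos. We know of no earlier depth-uniform bound on the condition number for unnormalized ReLU networks of finite width with fixed branch scale.

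We borrow three ideas. Products of complex Gaussian matrices grow faster than products of real ones (Newman, 1986; Forrester, 2013). A small negative power of the distance can serve as a Lyapunov function for two trajectories of a random dynamical system (Baxendale & Stroock, 1988). Small-ball estimates give lower bounds on empirical covariance matrices (Koltchinskii & Mendelson, 2015).

## 3 Preliminaries

An input $x\in\mathbb R^{C_0\times d}$ has $d$ pixels of unit norm, indexed by $\mathbb Z_d$. We write $s_r$ for the cyclic shift by $r$. Convolutions have circular padding and centered filters of odd size $q\le d$. We fix inputs $x_1,\dots,x_n$, $n\ge2$, and assume that **their $N=nd$ shifts are distinct**. This holds almost surely for uniform inputs when $C_0\ge 2$.

### 3.1 Convolutional ResNet

All hidden layers have $C$ channels, all weights are independent standard Gaussians, and $\sigma$ is the ReLU. Starting from $f^{(0)}=\mathbf V^{(0)}x$ and $g^{(1)}=\mathbf W^{(1)}x$, let

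$$f^{(l)}=\sqrt{1-p}\,f^{(l-1)}+\sqrt{\frac{2p}{qC}}\;\mathbf V^{(l)}*\sigma(g^{(l)}),\qquad g^{(l+1)}=\frac1{\sqrt{qC}}\,\mathbf W^{(l+1)}*f^{(l)} .$$

Up to deterministic scale factors, this is the network of Barzilai et al. (2023) with balancing parameter $\alpha$, where $p=\alpha^2/(1+\alpha^2)$. The standard choice $\alpha=1$ gives $p=1/2$, and $p=1$ removes the skip connections. We put $\nu=2p+p^2$.

### 3.2 Finite-Width Kernel Matrices

The equivariant, trace and global average pooling (GAP) heads are linear functions of, respectively, the first pixel of $f^{(L)}$, all of $f^{(L)}$, and its spatial mean. Let $\bar{\mathbf K}^{(L)}$ be the $n\times n$ matrix of cosines between these feature vectors. As $C\to\infty$ it converges to the normalized Gaussian process kernel matrix.

Write $\rho=\lambda_{\max}/\lambda_{\min}$. When the head is trained on the normalized features, gradient descent with step $1/\lambda_{\max}$ contracts the residual by a worst-case factor of $1-1/\rho(\bar{\mathbf K}^{(L)})$ per iteration.

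## 4 The Condition Number at Large Depths

### 4.1 Saturation at the Squared Width

**Theorem 4.1.** *Let $d\ge128$, $q\ge3$ and $0<p<1$. There are constants $C_*,K,c,s>0$, depending only on the data, $q$ and $p$, such that for each of the three heads and all $C\ge C_*$, $L\ge d$ and $\lambda\ge1$,*

$$\mathbb P\left(\frac1\lambda\le\frac{\rho(\bar{\mathbf K}^{(L)})}{\min(L,C)^2}\le\lambda\right)\ge1-K\lambda^{-s}-Ke^{-cC}.$$

Thus the infinite-width growth $L^2$ persists only until $L$ is comparable to $C$. Beyond that, any number of further blocks leaves the order of the condition number unchanged. The bound applies to each depth separately.

### 4.2 The Roles of Convolutions and Skip Connections

**Proposition 4.2.** *For the fully connected ResNet ($d=q=1$, $0<p<1$) and large $C$, almost surely*

$$\liminf_{L\to\infty}\frac1L\log\rho(\bar{\mathbf K}^{(L)})\ge\frac{\nu}{2C}.$$

**Theorem 4.3.** *Without skip connections ($p=1$), Theorem 4.1 holds with $Ke^{-cC}$ replaced by $KLe^{-cC}$. For every $C$, almost surely $f^{(L)}\equiv0$ for all large $L$.*

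It is therefore convolution that stops the collapse. Skip connections change the condition number by at most a constant factor, in probability, up to exponential depth. Beyond that depth they keep the signal from vanishing.

### 4.3 The Mechanism

Suppose the feature maps have nearly collapsed to one spatially constant map. Each block multiplies the constant Fourier mode by a real random matrix, and the other modes (apart from frequency $d/2$) by complex ones. To leading order, all modes keep their squared norm in expectation. Complex modes fluctuate less, so their *logarithms* gain order $1/C$ per block on the constant mode. The ReLU contracts a difference of size $\theta$ at a rate of order $\theta$. These effects balance at $\theta\asymp1/C$.

This keeps an input away from its own shifts. Separating two unrelated inputs is harder, because the ReLU can move their difference into the constant mode, where it decays. We control this with a quadratic form in the difference that is adapted to the current feature map. Finally, neurons whose sign varies across the data turn pairwise separation into a bound on the smallest eigenvalue.

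## 5 Sensitivity to the Input

For a direction $\dot x$ not parallel to $x$, let $\mathcal J_L$ be the norm of the one-sided derivative of $f^{(L)}/\|f^{(L)}\|$ at $x$ along $\dot x$.

**Theorem 5.1.** *Let $d\ge128$, $q\ge3$ and $0<p<1$. There are $c,C_*>0$, depending only on $d,q,p$, such that if $C\ge C_*$ and $x$ has distinct shifts, then almost surely*

$$\liminf_{L\to\infty}\frac1L\log\mathcal J_L\ge\frac cC .$$

*For $d=q=1$ and large $C$, in contrast, $\limsup_L L^{-1}\log\mathcal J_L\le-\nu/(4C)$ almost surely.*

At infinite width both architectures lie on the edge of chaos. Finite width moves them to opposite sides of it.

## 6 Conclusion

The collapse of deep convolutional residual kernels is a feature of the infinite-width limit. With finitely many channels, the condition number saturates at order $C^2$ and the network is weakly chaotic. Our results concern circular padding, a fixed data set, and the normalized kernel of the last layer. We have not optimized the threshold $d\ge128$ or tracked how the constants depend on $n$ and $d$. The corresponding question for the full tangent kernel remains open.

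# Appendix

Throughout, $C$ is large. The positive constants $c,K$ may change from line to line, and never depend on $C$, $L$ or the state defined below. Appendices A and B treat all $0<p\le1$.

## A The Effect of One Block

### A.1 Notation

For feature maps $e,\tilde e\in\mathbb R^{C\times d}$, put $\langle e_i,\tilde e_j\rangle=e_i^T\tilde e_j/C$ and $\langle e,\tilde e\rangle=\frac1d\sum_i\langle e_i,\tilde e_i\rangle$, with norms $|\cdot|$. Let $\mathcal X$ be the set of the $N$ shifted inputs. Blocks are positively homogeneous, so we may normalize after each one. A *state* is a family $(f_x)_{x\in\mathcal X}$ of distinct unit maps with $f_{s_rx}=s_rf_x$. A prime denotes a quantity after one block, and a superscript $+$ denotes it after renormalization. Define

$$G_{xz}=\langle f_{x,1},f_{z,1}\rangle,\qquad v_{xz}=f_z-f_x,\qquad \bar f=\frac1N\sum_xf_{x,1},$$

$$\theta^2=\frac1{2N^2}\sum_{x,z}|v_{xz}|^2=\frac1N\sum_x|f_{x,1}-\bar f|^2=1-|\bar f|^2 .$$

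Let $\mathcal V$ be the list of the unit maps $f_x$ and $\hat v_{xz}=v_{xz}/|v_{xz}|$, and let $\Xi$ be the Gram matrix of their first pixels. Define $\Xi'$ likewise from $f'_x$ and $\hat v'_{xz}=(f'_z-f'_x)/|v_{xz}|$.

Shifts act on these matrices by permuting rows and columns. Let $\mathcal A$ average over the $q$ shifts of a filter, and $\bar{\mathcal A}$ over all shifts. The entries of $\bar{\mathcal A}\Xi$ are the inner products $\langle e,\tilde e\rangle$. For $q\ge3$, $\mathcal A$ is a strict contraction on the kernel of $\bar{\mathcal A}$. Put $R=\|\Xi-\bar{\mathcal A}\Xi\|_F^2$. Since $\hat v_{xz}\perp f_x+f_z$,

$$\mathcal A\Xi=\bar{\mathcal A}\Xi+O(\sqrt R),\qquad\langle f_w,\hat v_{xz}\rangle=O(\theta)\quad\text{for all }w,x,z.\tag{1}$$

Let $\gamma_e\in\mathbb R^d$ be one channel of $\mathbf W*e/\sqrt{qC}$, and let $g_x=\gamma_{f_x}$. Then $\gamma=(\gamma_{e,1})_{e\in\mathcal V}$ is centered Gaussian with covariance $\mathcal A\Xi$. Let $h$ be the vector with entries $\sigma(g_{x,1})$ and $(\sigma(g_{z,1})-\sigma(g_{x,1}))/|v_{xz}|$. Entrywise, $|h|\le|\gamma|$. Let $H$ be the average of $2hh^T$ over the $C$ independent channels, and $H_G$ its block indexed by the $f_x$.

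Given $\mathbf W$, the channels of the primed first pixels are independent Gaussian vectors. Their means are $\sqrt{1-p}$ times the old channels, and their covariance is $p\mathcal AH$. In particular,

$$\Gamma:=\mathbb E[G'\mid\mathbf W]=(1-p)G+p\mathcal AH_G .$$

Call the step *successful* if $\Gamma\succeq c_1G$. For $p<1$ take $c_1=1-p$, so every step succeeds. For $p=1$ take $c_1=1/(32q^2)$. For a function $\psi$ of the state, define its drift

$$\mathcal D_t\psi=\frac1t\log\mathbb E\left[e^{t(\psi^+-\psi)}\mathbf 1_{\rm success}\right].$$

This is nondecreasing in $t$. A bound on $\mathcal D\psi$ means a bound on $\mathcal D_t\psi$ for all sufficiently small $t$, uniformly in $C$ and the state. By Hölder's inequality, such bounds add under fixed positive linear combinations. We write $\mathcal D[Z]$ when a random variable $Z$ replaces $\psi^+-\psi$.

The symbol $o(1)$ denotes a term tending to zero uniformly as $\theta+R+1/C+t\to0$, with any auxiliary parameters fixed. A state is *regular* if $\theta+R\le\delta_0$, where $\delta_0$ is chosen small after those parameters.

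### A.2 Moments and Lower Tails

Let $\mathcal M$ be the event that the $g_{x,1}$ are neither all positive nor all negative. Let $\gamma^\circ$ be centered Gaussian with the stationary covariance $\bar{\mathcal A}\Xi$, and put $\Delta=\Xi'-\mathbb E\Xi'$.

**Lemma A.1.**

1. *$\mathbb P(\mathcal M)\le K\theta$ and $\mathbb EH=\mathcal A\Xi+O(\theta)$.*
2. *$\mathbb E|f'_x|^2=1$, $\frac12\le\mathbb E|\hat v'_{xz}|^2\le1$, and $\mathbb E\|\Delta\|^k\le K_kC^{-k/2}$ for every $k$.*
3. *For every bounded linear functional $Q$ with $Q=Q\circ\bar{\mathcal A}$,*
$$C\operatorname{Var}Q(\Xi')=p^2Q(\Xi)^2+\nu\operatorname{Var}Q(\gamma^\circ\gamma^{\circ T})+o(1).$$

*Proof.* Two Gaussians at angle $\varphi$ differ in sign with probability $\varphi/\pi$. This bounds $\mathbb P(\mathcal M)$. The length of a standard Gaussian vector is independent of its direction, so every event $\mathcal C$ invariant under positive scaling of $\gamma$ satisfies

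$$\mathbb E[\|\gamma\|^k\mathbf 1_{\mathcal C}]\le K_k\mathbb P(\mathcal C).\tag{2}$$

Outside $\mathcal M$, $h$ equals $\gamma$ or $0$, and the symmetry $\gamma\mapsto-\gamma$ exchanges these cases. This proves part 1.

Each entry of $\gamma=h(\gamma)-h(-\gamma)$ is a sum of two terms of the same sign, and for $f_x$ one term vanishes. This gives the means in part 2. The bound on $\Delta$ follows from moment bounds for independent sums, applied to $H$ and then conditionally on $\mathbf W$.

For part 3, write $Q=\operatorname{tr}(M\,\cdot)$ with $M$ symmetric. By (2) and symmetry, $C$ times the variance of the conditional mean is

$$p^2\left(2\operatorname{Var}Q(\gamma\gamma^T)+Q(\Xi)^2\right)+O(\theta).$$

The conditional variance, multiplied by $C$, is

$$4p(1-p)\operatorname{tr}(M\Xi M\mathcal AH)+2p^2\operatorname{tr}\big((M\mathcal AH)^2\big).$$

Take expectations, and use (1) and $\operatorname{Var}Q(\gamma^\circ\gamma^{\circ T})=2\operatorname{tr}((M\bar{\mathcal A}\Xi)^2)$. The coefficients sum to $2p^2+2p(1-p)+p^2=\nu$. ∎

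**Lemma A.2.** *A step fails with probability at most $Ke^{-cC}$. A successful step almost surely preserves distinctness of the maps and nonsingularity of $G$. Moreover, $J=\max_{x\ne z}\big|\log(|v^+_{xz}|/|v_{xz}|)\big|$ satisfies $\mathbb E[e^{cJ}\mathbf 1_{\rm success}]\le KC^N$. If $\Gamma\succ0$, then*

$$\mathbb E\big[(\det G'/\det\Gamma)^{-1/4}\mid\mathbf W\big]\le KC^{N/4}.$$

*Proof.* Put $g=(g_{x,1})_x$ and $B=\mathcal AG$. Since $g=\sigma(g)-\sigma(-g)$, every vector $a$ satisfies

$$\mathbb P\left(|a^T\sigma(g)|\ge\tfrac14\sqrt{a^TBa}\right)\ge\tfrac12\,\mathbb P\left(|a^Tg|\ge\tfrac12\sqrt{a^TBa}\right)>0.3 .$$

Unions of two half-spaces in $\mathbb R^N$ form a VC class. By the Vapnik–Chervonenkis inequality, with probability $1-Ke^{-cC}$ each of these events occurs in at least $C/4$ channels. Then $H_G\succeq B/32$, and $\mathcal AH_G\succeq G/(32q^2)$. This proves the first claim.

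Now condition on $\mathbf W$ and write $G'=P^TP$. Restrict to the range of $\Gamma$, whiten, and rotate on both sides. The columns of $P$ become independent vectors

$$m_j\mathbf e_j+\sqrt{(1-m_j^2)/C}\,z_j,\qquad 0\le m_j\le1,$$

with $z_j$ standard Gaussian. Let $D_j$ be the leading $j\times j$ minor of $P$. Given the earlier columns, $D_j/D_{j-1}$ is Gaussian with mean $m_j$ and variance at least $(1-m_j^2)/C$. Its absolute moment of order $-1/2$ is therefore at most $KC^{1/4}$. Since $\det P^TP$ is at least the square of the last minor, the determinant bound follows.

The trace of $P^TP$ has bounded moments. By Cauchy–Schwarz, $G'\succeq\xi\Gamma$ for a random $\xi>0$ with $\mathbb E\xi^{-1/8}\le KC^{N/8}$. On success this gives

$$|f_x'|^2\ge c_1\xi,\qquad\frac{c_1\xi}{|f'_x||f'_z|}\le\frac{|v^+_{xz}|^2}{|v_{xz}|^2}\le\frac{4|\hat v'_{xz}|^2}{|f'_x|^2}.$$

For the lower bound we used $|af_z-bf_x|^2\ge ab|v_{xz}|^2$. The remaining claims follow. ∎

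### A.3 Expansion of the Drift

Renormalization acts by

$$\frac{v^+_{xz}}{|v_{xz}|}=\frac{\hat v'_{xz}}{|f'_x|}-\beta f'_z,\qquad\beta=\frac{\langle\hat v'_{xz},f'_x+f'_z\rangle}{|f'_x||f'_z|(|f'_x|+|f'_z|)}.\tag{3}$$

On the segment from $\Xi$ to $\mathbb E\Xi'$ we have $|f'_x|=1$, $\beta=0$ and $|\hat v'_{xz}|^2\ge\frac12$. Hence $\Xi^+$ and the ratios $|v^+_{xz}|/|v_{xz}|$ are uniformly smooth functions of $\Xi'$ within a fixed distance of that segment. This holds however small the distances $|v_{xz}|$ are.

Call $\psi$ *smooth* if $|\psi^+-\psi|\le K(1+J)$ and, within that distance, $\psi^+-\psi=\Psi(\Xi')$. Here $\Psi$ must depend only on $\bar{\mathcal A}\Xi'$, be homogeneous of degree zero, and have three derivatives bounded uniformly over states. Define

$$\mathcal N\Psi=\tfrac12\,\mathbb E\,D^2\Psi(\Xi)\big[\gamma^\circ\gamma^{\circ T}-\Xi,\ \gamma^\circ\gamma^{\circ T}-\Xi\big].$$

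**Lemma A.3.** *If $\psi$ is smooth, then*

$$\mathcal D\psi\le\Psi(\mathbb E\Xi')+\frac KC\le K\Big(\theta+\frac1C\Big),\qquad\mathcal D\psi\le\Psi(\mathbb E\Xi')+\frac{\nu\,\mathcal N\Psi+o(1)}C .$$

*Proof.* We have $\Psi(\Xi)=0$ and $\bar{\mathcal A}\,\mathbb E\Xi'=\bar{\mathcal A}\Xi+O(\theta)$, so $\Psi(\mathbb E\Xi')=O(\theta)$. For $\|\Delta\|\le c$, expansion at $\mathbb E\Xi'$ gives

$$e^{t(\Psi(\Xi')-\Psi(\mathbb E\Xi'))}=1+tD\Psi[\Delta]+\tfrac t2D^2\Psi[\Delta,\Delta]+O(t^2\|\Delta\|^2+t\|\Delta\|^3).$$

The complementary event has probability $O(C^{-k})$ for every $k$. By Lemma A.2, Cauchy–Schwarz and $e^{tZ}\le1+t|Z|e^{t|Z|}$, it adds at most $O(tC^{-3})$ to the expectation. The linear term has mean zero. Lemma A.1 bounds and evaluates the quadratic term. Its $p^2$ part vanishes because $D^2\Psi(\Xi)[\Xi,\Xi]=0$ by homogeneity. ∎

**Lemma A.4.** *With $\theta^+=0$ on failure,*

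$$\mathbb E\theta^+\le\theta-c\theta^2+\frac K{C^2},\qquad\mathcal D\theta\le-c\theta^2+\frac K{C^2},\qquad\mathcal DR\le-cR+K\Big(\theta^2+\frac1C\Big).$$

*Proof.* Let $B=\mathcal AG$, $b_x=\sqrt{B_{xx}}\le\sqrt d$ and $B_{xz}=b_xb_z\cos\varphi$. The arc-cosine formula gives

$$(\mathbb EH_G-B)_{xz}=\frac{b_xb_z}{\pi}(\sin\varphi-\varphi\cos\varphi)\ge c\,(b_xb_z-B_{xz})^{3/2}.$$

Let $\bar b$ be the mean of the $b_x$. By Jensen's inequality, at $\Xi'=\mathbb E\Xi'$ we have $(\theta^+)^2\le\theta^2-c(\bar b^2-|\bar f|^2)^{3/2}$.

Put $a_x=|f_{x,1}|$. Then $b_x$ is the root mean square of $a$ over a filter window. It exceeds the window mean by at least $c$ times the window variance. The Poincaré inequality on each shift orbit, where $a^2$ has mean one, yields

$$\bar b\ge\bar a+c(1-\bar a)\ge|\bar f|+c(1-|\bar f|).$$

Thus $\bar b^2-|\bar f|^2\ge c\theta^2$, and $\theta^+/\theta\le1-c\theta$ at $\mathbb E\Xi'$.

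The ratio $(\theta^+/\theta)^2$ is a convex combination of the squared distance ratios, so $\theta^+/\theta$ is uniformly smooth. Taylor expansion and $\theta^+\le1$ give

$$\mathbb E\theta^+\le\theta-c\theta^2+K\theta/C+KC^{-3},\qquad\operatorname{Var}\theta^+\le K\theta^2/C+KC^{-3}.$$

The first two claims follow.

By (3) and Lemma A.1, $\Xi^+=(1-p)\Xi+p\mathcal A^2\Xi+O(\theta+\|\Delta\|)$. Since $R$ is bounded and $\mathcal A$ contracts, $R^+\le(1-c)R+K\min(1,\theta^2+\|\Delta\|^2)$. This proves the third claim. ∎

We measure all drifts against the scale

$$\tau=\theta+A/C .$$

Lemma A.4 gives $\mathcal D\log\tau\le-c\theta^2/\tau+K/(AC)$, with constants independent of $A$. Considering $\theta\ge A/C$ and $\theta<A/C$ separately, we can fix $A\ge1$ so that

$$\mathcal D\log\tau\le-c\tau+10^{-4}\nu/C.\tag{4}$$

Also, $-\log\tau$ is smooth, so $\mathcal D(-\log\tau)\le K\tau$.

**Corollary A.5.** *For every $\eta>0$ there is a bounded $\ell_0\ge0$ such that, for large $C$, $\mathcal D\ell_0\le\eta\tau$ in all states and $\mathcal D\ell_0\le-\tau$ when $\theta+R\ge\eta$.*

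*Proof.* Take $\ell_0=K_1\theta+\eta_1R$. Choose $\eta_1$ so that the term $K\eta_1/C$ is at most $\eta\tau/2$. Next choose $\theta_1\le\eta/2$ so small that $-c\eta_1R$ dominates $\tau$ when $\theta\le\theta_1$ and $R\ge\eta/2$. Finally choose $K_1$ so that $-cK_1\theta^2$ absorbs $K\eta_1\theta^2$ and dominates $\tau$ when $\theta\ge\theta_1$. ∎

## B The Condition Number

### B.1 Proof of Theorems 4.1 and 4.3 in the Main Text

Let $\mathbb G=\{2r:r\in\mathbb Z_d\}$, which has $m\ge64$ elements. Write $\operatorname{avg}_r$ for the average over its nonzero elements. For $x\ne z$ and $v=v_{xz}$, put

$$u_r=f_x-s_rf_x,\qquad y_r=v-s_rv,\qquad\phi_r=|u_r|,\qquad\bar\phi_x=(\operatorname{avg}_r\phi_r^{-1})^{-1},$$

$$S=|v|^2,\qquad U_r=\phi_r^2,\qquad X_r=\langle u_r,y_r\rangle,\qquad Y_r=|y_r|^2,\qquad\tilde Y_r=Y_r-\frac{X_r^2}{3U_r}.$$

For a parameter $0<\epsilon\le0.04$, the adapted quadratic form is

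$$\Phi_{xz}=\operatorname{avg}_r\frac{\tilde Y_r+\epsilon S}{\phi_r}=:\frac{(\bar y+\epsilon)S}{\bar\phi_x},\qquad0\le\bar y\le4 .$$

We use three levels of functions:

$$\psi^1_x=\log\frac\tau{\bar\phi_x},\qquad\psi^2_{xz}=\log\frac\tau{\Phi_{xz}}+\frac9{40}\psi^1_x,\qquad\psi^3=\log\frac{\tau^{2N-2}}{\det G}.$$

They penalize near periodicity, near coincidence of two maps, and near singularity. The third is used only when $G\succ0$. Note that $\psi^1_x\ge-K$ and

$$\psi^2_{xz}=2\log\frac\tau{|v_{xz}|}-\frac{31}{40}\psi^1_x-\log(\bar y+\epsilon).\tag{5}$$

**Proposition B.1.** *There are constants $0<c_*\le K_*$ with the following property. Fix a level $k$ and thresholds $M_j$ for $j<k$. If $k\ge2$, let $\epsilon$ be small enough in terms of $M_1$. Then there is $M'$ such that every function $\psi$ of level $k$ satisfies:*

1. *$\mathcal D\psi\le K_\epsilon\tau$ in all states.*
2. *$\mathcal D\psi\le K_*\tau$ in regular states with $\psi\ge M'$.*
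3. *$\mathcal D\psi\le-c_*\tau$ in those states if, in addition, all functions of each level $j<k$ are at most $M_j$.*

Sections B.2 and B.3 prove this proposition. We first deduce the theorems.

**Step 1: a single Lyapunov function.** Put $\Lambda_0=32K_*/c_*$ and $\eta=c_*/(48\Lambda_0^2)$. For $k=1,2,3$ in turn, define

$$\ell_k=\frac1{t_k}\log\Big(B_k+\sum_{\psi\text{ of level }k}e^{t_k\psi}\Big),\qquad\omega_\psi=e^{t_k(\psi-\ell_k)},$$

with $t_k$ small and then $B_k\ge1$ large. By definition,

$$e^{t_k\mathcal D_{t_k}\ell_k}\le1+\sum_\psi\omega_\psi\big(e^{t_k\mathcal D_{t_k}\psi}-1\big).$$

Thus $\mathcal D\ell_k\le K\tau$ everywhere. Taking $B_k$ large makes the total weight of the functions below $M'$ as small as we wish. In regular states we then have $\mathcal D\ell_k\le(2K_*+\eta)\tau$. If the earlier levels are within their thresholds, we also have

$$\mathcal D\ell_k\le\Big(\eta-\frac{c_*}2\sum_\psi\omega_\psi\Big)\tau .$$

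Choose $M_k$ so that $\sum_\psi\omega_\psi\ge\frac12$ whenever some function of level $k$ exceeds $M_k$, and pass to the next level. Afterwards fix $\delta_0$.

Consider a regular state in which $k$ is the first level to exceed its threshold. The drift of $\Lambda_0^2\ell_1+\Lambda_0\ell_2+\ell_3$ is at most

$$\left(3\Lambda_0^2\eta-\tfrac14c_*\Lambda_0^{3-k}+4K_*\Lambda_0^{2-k}\right)\tau\le-c_*\tau/16 .$$

To handle the other states, add a large multiple of $\ell_0$ from Corollary A.5, choosing that corollary's parameter small after the multiple. We obtain $\mathcal L\ge\max(0,\psi^3)$ and a constant $M$ such that

$$\mathcal D\mathcal L\le K\tau\ \text{ always},\qquad\mathcal D\mathcal L\le-c\tau\ \text{ if }\mathcal L\ge M .$$

These bounds persist after adding a small multiple of $-\log\tau$. So for suitable $0<\kappa<t<1$, the function $\mathcal Z=e^{t\mathcal L}\tau^{-\kappa}$, set to zero after a failure, satisfies

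$$\mathbb E\mathcal Z^+\le(1-c\tau)\mathcal Z+K\tau^{1-\kappa}\le(1-c/C)\mathcal Z+K\tau^{1-\kappa}.\tag{6}$$

**Step 2: the initial state.** We claim that $G\succeq cI$ at depth $d$ with probability $1-Ke^{-cC}$. Let $\kappa_1(a)=(\sqrt{1-a^2}+(\pi-\arccos a)a)/\pi$. At infinite width, $G$ has unit diagonal and evolves by

$$G\mapsto(1-p)G+p\mathcal A\kappa_1(\mathcal AG),$$

with the inner $\mathcal A$ omitted in the first block.

If $G_{xz}<1$, then one block later the entries $(s_rx,s_rz)$ with $|r|\le1$ are below one. Distinct inputs differ in some pixel, so by depth $d-1$ every off-diagonal entry is below one. These entries exceed $-1$ because $\kappa_1\ge0$. The entrywise powers of $\mathcal AG$ therefore tend to $I$. The Taylor coefficients of $\kappa_1$ are nonnegative, and infinitely many are positive. Hence $G\succ0$ at depth $d$. Bernstein's inequality and continuity of the mean update, applied to these $d$ blocks, prove the claim.

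Condition on such a state at depth $d$. Then $\mathcal Z_d\le K$.

**Step 3: iteration.** Let $T_l=\min(l,C)$. Lemma A.4 and Jensen's inequality give $\mathbb E\theta_{l+1}\le\mathbb E\theta_l-c(\mathbb E\theta_l)^2+K/C^2$. By induction, $\mathbb E\tau_l\le K/T_l$. Then (6) gives

$$\mathbb E\mathcal Z_L\le K+K\sum_{d\le l<L}(1-c/C)^{L-1-l}\,T_l^{\kappa-1}\le KT_L^\kappa .$$

The largest eigenvalue of $G$ is at most $N$. The others are at most $N\theta^2$, by the definition of $\theta$. Therefore $\lambda_{\min}(G)\ge N^{1-N}\tau^2e^{-\psi^3}$. With $s=\kappa/2$, at depth $L$ we obtain

$$\mathbb E\left[(T_L^2\lambda_{\min}(G))^{-s}\,\mathbf 1_{\text{no failure}}\right]\le K,\qquad\mathbb E[T_L\theta_L]\le K.\tag{7}$$

**Step 4: the heads.** Before cosine normalization, the equivariant kernel matrix is a principal submatrix of $G$, and the trace kernel matrix is an average of such submatrices. Their diagonal entries are at most $d$. The GAP matrix is $P^TGP$ with $P^TP=I/d$, and its diagonal entries are at most one. So in each case $\rho\le nd/\lambda_{\min}(G)$.

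Conversely, all pixel vectors lie within $\sqrt N\theta$ of $\bar f$. Any two normalized head features are then within $K\theta$ of each other, which gives $\rho\ge c/\theta^2$.

Markov's inequality and (7) prove Theorem 4.1. For $p=1$, Lemma A.2 bounds the probability of any failure by $KLe^{-cC}$.

Finally, if $p=1$, all entries of $\mathbf V^{(l)}$ are positive and all entries of $\mathbf W^{(l+1)}$ are negative, then the network is zero from depth $l+1$ on. These events are independent over $l$ and have the same positive probability. This completes Theorem 4.3. ∎

### B.2 Pairwise Separation

Fix $x\ne z$ and $r\in\mathbb G\setminus\{0\}$, and drop the subscript $r$. The next two lemmas evaluate the two terms of Lemma A.3.

**Lemma B.2.** *Let $\mu=p\phi/\pi$, and let $\mathcal E$ denote any term of size $o(\phi)+O(|v|)$. Then*

$$\mathbb EU'=U\big(1-\tfrac23\mu+o(\phi)\big),\qquad\mathbb EX'=(1-\mu)X+\phi|v|\mathcal E,$$

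$$\mathbb EY'\ge Y+\mu\Big(2S-Y-\frac{X^2}{2U}\Big)+S\mathcal E,\qquad\mathbb ES'=S(1+\mathcal E).$$

*Proof.* Fix pixels $i$ and $j=i+r$. In this proof write $g=g_x$, $\gamma=\gamma_{\hat v}$ and $e=(g_i-g_j)/\phi$. The hidden feature of $\hat v$ at pixel $i$ equals $\gamma_i\mathbf 1_{g_i>0}$ unless $g_{x,i}$ and $g_{z,i}$ differ in sign. That event has probability $O(|v|)$. By (2), we may make this replacement at a cost of $O(|v|)$ in normalized second moments. This proves the formula for $S'$.

Let $\mathcal O=\{g_ig_j<0\}$. Pair each Gaussian sample with its negative. Twice the expected hidden-feature products for $U/\phi^2$, $X/(\phi|v|)$ and $Y/S$ then equal the corresponding preactivation moments plus, respectively,

$$2\phi^{-2}\,\mathbb E[g_ig_j\mathbf 1_{\mathcal O}],\qquad\phi^{-1}\mathbb E[(g_i\gamma_j+g_j\gamma_i)\mathbf 1_{\mathcal O}],\qquad2\,\mathbb E[\gamma_i\gamma_j\mathbf 1_{\mathcal O}].\tag{8}$$

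Regress $(e,\gamma_i,\gamma_j)$ on $g_i$. By (1), the coefficients are $o(1)$ and $\operatorname{Var}g_i=1+o(1)$. Given the residuals, $\mathcal O$ says that $g_i$ lies between $0$ and $(1+o(1))\phi$ times the residual of $e$. Integrating over this interval shows that, for a fixed polynomial $\Pi$,

$$\mathbb E\big[\Pi(g_i/\phi,e,\gamma_i,\gamma_j)\mathbf 1_{\mathcal O}\big]=\frac{\phi}{\sqrt{2\pi}}\,\mathbb E\Big[|e|\int_0^1\Pi(\lambda e,e,\gamma_i,\gamma_j)\,d\lambda\Big]+o(\phi).$$

Put $a_i=\mathbb E[e\gamma_i]$ and $a_j=\mathbb E[e\gamma_j]$. Up to $o(1)$, we have $\mathbb E|e|=\sqrt{2/\pi}$ and $\mathbb E|e|^3=2\sqrt{2/\pi}$. So, up to $o(\phi)$, the terms in (8) are

$$-\frac{2\phi}{3\pi},\qquad-\frac\phi\pi(a_i-a_j),\qquad\frac{2\phi}\pi\big(\mathbb E[\gamma_i\gamma_j]+a_ia_j\big).$$

By (1), $a_i-a_j=X/(\phi|v|)+o(1)$ and $\mathbb E[\gamma_i\gamma_j]=1-Y/(2S)+o(1)$. Also $a_ia_j\ge-(a_i-a_j)^2/4$. Average over $i$. The preactivation moments average exactly to the old inner products, and the corrections enter with the factor $p$. ∎

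We apply $\mathcal N$ to functions of the primed inner products. It is linear. For a nonnegative quadratic form $Q$ in the maps, let $\chi(Q)$ be half the variance of its value at $\gamma^\circ$, divided by its squared mean. Then

$$\mathcal N\log Q=-\chi(Q),\qquad\mathcal NQ^{-1/2}=\tfrac34\chi(Q)\,Q^{-1/2}.$$

For positive functions $F_j$ with weights $\omega_j=F_j/\sum_iF_i$, convexity of log-sum-exp and concavity of the logarithm give

$$\sum_j\omega_j\,\mathcal N\log F_j\le\mathcal N\log\sum_jF_j\le\sum_j\omega_j\frac{\mathcal NF_j}{F_j}.\tag{9}$$

**Lemma B.3.** *We have $\chi(|f_x'|^2)=1+o(1)$ and $\chi(U')\le\frac12$. If $Y>0$, then*

$$\mathcal N\log\frac{\tilde Y'}{\sqrt{U'}}\ge-\frac12-\frac1{36}.$$

*Proof.* The map $f_x$ is spatially constant up to $O(\theta)$. So the mean square of $\gamma^\circ_{f_x}$ is a squared standard Gaussian up to $o(1)$ in $L^2$. This gives the first claim.

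Since $r\in\mathbb G$, the maps $u$ and $y$ have no Fourier component at any frequency $k$ with $2k=0$. Group the other frequencies into conjugate pairs, indexed by $j$. By stationarity, the Fourier coefficients of $\gamma^\circ$ are circular complex Gaussians, independent between pairs. For jointly circular $\zeta,\zeta'$, Wick's formula gives

$$\operatorname{Var}|\zeta|^2=(\mathbb E|\zeta|^2)^2,\qquad\operatorname{Var}\operatorname{Re}(\zeta\bar\zeta')\le\tfrac12\Big(\mathbb E|\zeta|^2\,\mathbb E|\zeta'|^2+(\operatorname{Re}\mathbb E\zeta\bar\zeta')^2\Big).\tag{10}$$

Let $a_j$ be the fraction of $U$ carried by pair $j$. Then $\chi(U')=\frac12\sum a_j^2\le\frac12$.

Put $w=y-(X/U)u$, so that $w\perp u$, and put $w'=y'-(X/U)u'$. Then

$$\tilde Y'=Q'-\frac{\langle w',u'\rangle^2}{3U'},\qquad Q'=\tfrac23|y'|^2+\tfrac13|w'|^2 .$$

Let $b_j$, $e_j$ and $\xi_j$ be the contributions of pair $j$ to $Q/\tilde Y$, $|w|^2/(3\tilde Y)$ and $\langle w,u\rangle/\sqrt{3U\tilde Y}$. They satisfy

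$$\sum b_j=1,\qquad0\le e_j\le b_j,\qquad\sum e_j\le\tfrac13,\qquad\sum\xi_j=0,\qquad\xi_j^2\le a_je_j .$$

By (10) and Minkowski's inequality, $\chi(Q')\le\frac12\sum b_j^2$. The subtracted term in $\tilde Y'$ vanishes to second order at $\Xi$, so (10) gives

$$1+2\,\mathcal N\log\frac{\tilde Y'}{\sqrt{U'}}\ \ge\ \Omega:=1-\sum b_j^2+\sum\big(\tfrac12a_j^2-a_je_j-\xi_j^2\big).$$

It remains to show $\Omega\ge-1/18$. Let $b_1$ be the largest $b_j$, and let $\delta=\sum_{j\ne1}e_j\le\min(\frac13,1-b_1)$. Considering $b_1\ge\frac12$ and $b_1<\frac12$ separately, we find $1-\sum b_j^2\ge2\delta(1-\delta)$. Each term of the last sum in $\Omega$ is at least $\frac12a_j^2-2a_je_j\ge-2e_j^2$.

If $\delta>\frac14$, this gives $\Omega\ge\frac38-\frac29>0$.

If $\delta\le\frac14$, we bound the term $j=1$ differently. Since $\sum\xi_j=0$, Cauchy–Schwarz gives $\xi_1^2\le\delta$. Also $\frac12a_1^2-a_1e_1\ge-\frac12e_1^2\ge-\frac1{18}$. Hence

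$$\Omega\ge2\delta(1-\delta)-2\delta^2-\delta-\tfrac1{18}=\delta(1-4\delta)-\tfrac1{18}\ge-\tfrac1{18}.\qquad∎$$

**Proof of Proposition B.1 for levels 1 and 2.** By (3), $\log\bar\phi_x$ is smooth. So is $\log\Phi_{xz}$, with bounds depending on $\epsilon$. This gives part 1.

Since $1/\bar\phi_x^+=|f'_x|\operatorname{avg}_r(U'_r)^{-1/2}$, Lemmas A.3, B.2 and B.3 and the upper bound in (9) give

$$\mathcal D(-\log\bar\phi_x)\le\frac{p\bar\phi_x}{3\pi}+\frac\nu C\Big(-\frac12+\frac38\Big)+o(\tau).\tag{11}$$

Adding (4), we get $\mathcal D\psi^1_x\le(-c+e^{-\psi_x^1}+o(1))\tau$. This settles level 1.

For level 2, we first evaluate $\Phi$ at $\mathbb E\Xi'$, where renormalization has no effect. By Lemma B.2, $\tilde Y_r/\phi_r$ increases by at least

$$\frac p\pi\Big(2S-\frac23Y_r-\frac{X_r^2}{6U_r}\Big)+\frac{S\mathcal E}{\phi_r}\ \ge\ \frac p\pi\Big(2S-\frac56Y_r\Big)+\frac{S\mathcal E}{\phi_r}.$$

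The weight $1/\phi_r$ has cancelled the $r$-dependent rate $\mu$. We can therefore use

$$\sum_{r\in\mathbb G}Y_r=2mS-\frac2m\Big|\sum_{r\in\mathbb G}s_rv\Big|^2\le2mS .$$

It gives $\operatorname{avg}_r(2S-\frac56Y_r)\ge\frac{m-6}{3(m-1)}S\ge0.306\,S$, because $m\ge64$. The terms $\epsilon S/\phi_r$ decrease by at most a relative amount $|\mathcal E|$. So at $\mathbb E\Xi'$, $\log\Phi$ increases by at least

$$\frac{p\bar\phi_x}\pi\cdot\frac{0.306}{\bar y+\epsilon}-o(\tau)-K_\epsilon|v|.\tag{12}$$

Next we bound $\mathcal N\log\Phi^+$. By (3),

$$\frac{y^+_r}{|v|}=\frac{y'_r}{|v||f'_x|}-\beta(f'_z-s_rf'_z).$$

The last difference is $O(\theta)$ times a primed member of $\mathcal V$. Dropping it changes $\mathcal N\log\Phi^+$ by $O_\epsilon(\theta)$, and replaces $\tilde Y^+_r/\phi^+_r$ by $\tilde Y'_r/(\sqrt{U'_r}\,|f'_x|)$. By Lemma B.3, $\mathcal N$ of the logarithm of this expression is at least $-\frac1{36}-o(1)$. Terms with $Y_r=0$ vanish in all directions defining $\mathcal N$ and can be omitted.

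The terms $\epsilon S/\phi_r$ have total weight $\epsilon/(\bar y+\epsilon)$, and $\mathcal N\log(S^+/\phi^+_r)\ge-K$ with $K$ independent of $\epsilon$. By (9),

$$\mathcal N\log\Phi^+\ge-\frac1{36}-\frac{K\epsilon}{\bar y+\epsilon}-o(1).\tag{13}$$

Now $\psi^2=-\log\Phi-\frac9{40}\log\bar\phi_x+\frac{49}{40}\log\tau$. Combine (4) and (11)–(13), using

$$\frac1{36}-\frac9{320}+\frac{49}{40}\cdot10^{-4}<0,\qquad\frac3{40}(\bar y+\epsilon)\le0.303<0.306 .$$

The result is

$$\mathcal D\psi^2_{xz}\le-c\tau+\frac{K\epsilon/C-c\,\bar\phi_x}{\bar y+\epsilon}+o(\tau)+K_\epsilon|v|,$$

with $c$ and $K$ independent of $\epsilon$.

By (5), if $\psi^2_{xz}\ge M'$ with $M'$ large, then $K_\epsilon|v|\le c\tau/4$. The fraction is always at most $K/C\le K\tau$, which proves part 2. If $\psi^1_x\le M_1$, then $\bar\phi_x\ge e^{-M_1}/C$, so the fraction is nonpositive for small $\epsilon$. This proves part 3. ∎

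### B.3 The Determinant

**Proof of Proposition B.1 for level 3.** Write

$$\log\frac{\det G}{\det G^+}=\sum_x\log|f'_x|^2-\log\frac{\det G'}{\det\Gamma}-Z,\qquad Z=\log\frac{\det\Gamma}{\det G}.$$

The first term has nonpositive drift because $\mathbb E|f'_x|^2=1$. Given $\mathbf W$, the matrix $\Gamma^{-1/2}G'\Gamma^{-1/2}$ has mean $I$ and fluctuations $O(C^{-1/2})$ in every $L^k$. The expansion used for Lemma A.3, together with Lemma A.2, shows that the second term has drift at most $K/C$. Hence $\mathcal D\psi^3\le K\tau+\mathcal D[-Z]$.

On success, $Z\ge N\log c_1$. Let $B=\mathcal AG$. By concavity of $\log\det$, averaging over shifts does not decrease determinants, and

$$Z\ge p\log\frac{\det B}{\det G}+p\log\det\big(B^{-1/2}H_GB^{-1/2}\big).$$

Put $g=(g_{x,1})_x$ and $w=B^{-1/2}\sigma(g)$. Suppose $\|w\|\ge\Lambda$ on an event $\mathcal M_*\subseteq\mathcal M$. Let $\tilde w$ equal $w$ when $g$ is entrywise positive, $\Lambda w/\|w\|$ on $\mathcal M_*$, and zero otherwise. The channel average $\tilde H$ of $2\tilde w\tilde w^T$ satisfies $\tilde H\preceq B^{-1/2}H_GB^{-1/2}$. Symmetry and the independence of Gaussian length and direction give

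$$\mathbb E\tilde H=I+O_\Lambda(\theta),\qquad\operatorname{tr}\mathbb E\tilde H=N-N\,\mathbb P(\mathcal M)+2\Lambda^2\mathbb P(\mathcal M_*).$$

Once $\theta$ is small in terms of $\Lambda$, any fixed number of moments of $\tilde w$ are bounded independently of $\Lambda$. Expand $\log\det\tilde H$ when $\|\tilde H-I\|\le\frac12$, and use $Z\ge N\log c_1$ otherwise. This yields

$$\mathcal D\psi^3\le K\tau-p\min\Big(1,\log\frac{\det B}{\det G}\Big)-2p\Lambda^2\,\mathbb P(\mathcal M_*),\tag{14}$$

with $K$ independent of $\Lambda$. Taking $\mathcal M_*=\emptyset$ proves parts 1 and 2 for small $\theta$. For the remaining $\theta$, the bound $Z\ge N\log c_1$ suffices.

For part 3, (5) gives $|v_{xz}|\ge\delta\tau$ for all $x\ne z$, where $\delta>0$ depends on $M_1,M_2$. If $\det B\ge e\det G$, then (14) finishes the proof. Otherwise, since $\lambda_{\max}(B)\ge1$,

$$\lambda_{\min}(B)\le e^{(1-M')/(N-1)}\tau^2.\tag{15}$$

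Let $a$ be a corresponding unit eigenvector.

Let $\zeta$ be one coordinate of $g$, scaled to variance one. Write $g_{x,1}=\beta_x(\zeta+\eta_x)$ with $(\eta_x)$ independent of $\zeta$. By (1), $\beta_x=1+o(1)$ and $\beta_z-\beta_x=o(|v_{xz}|)$. So $\eta_z-\eta_x$ has standard deviation $(1+o(1))|v_{xz}|$. With probability at least $\frac12$, the $\eta_x$ lie in $[-1,1]$ and are $c\delta\tau$ apart.

Fix such $\eta_x$ and consider the piecewise linear function

$$\zeta\mapsto a^T\sigma(g)=\sum_xa_x\beta_x\,\sigma(\zeta+\eta_x).$$

Its slope is zero to the left of all kinks. To their right it is $\operatorname{Cov}(a^Tg,\zeta)$, which is $o(1)$ by (15). At some kink the slope jumps by at least $1/(2\sqrt N)$. So between some two consecutive kinks its absolute value is at least $1/(4\sqrt N)$. On that interval $\mathcal M$ occurs, and on at least half of it $|a^T\sigma(g)|\ge c\delta\tau$.

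Thus $\mathcal M_*=\mathcal M\cap\{|a^T\sigma(g)|\ge c\delta\tau\}$ has probability at least $c\delta\tau$. On this event, $\|w\|\ge c\delta\tau/\sqrt{\lambda_{\min}(B)}$. Choose $\Lambda$ so that the right side of (14) is at most $-\tau$. Then choose $M'$ so that (15) ensures $\|w\|\ge\Lambda$ on $\mathcal M_*$. ∎

## C Lyapunov Exponents

### C.1 Proof of Proposition 4.2 in the Main Text

Take $d=q=1$ and two of the inputs, so that $R=0$. We may assume their normalized features differ after the first block, since otherwise $\rho=\infty$. The function $\psi=\log|v|^2$ is smooth, with

$$\Psi=\log\left(|\hat v'|^2-\frac{\langle\hat v',f'_x+f'_z\rangle^2}{(|f'_x|+|f'_z|)^2}\right)-\log\big(|f'_x||f'_z|\big).$$

With one pixel, every squared norm has $\chi=1$. The subtracted square contributes $-1+o(1)$ to $\mathcal N\Psi$, because $\gamma_{\hat v}$ is independent of $g_x+g_z$. Hence $\mathcal N\Psi=-1+o(1)$.

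The proof of Lemma A.4 gives $\Psi(\mathbb E\Xi')\le-c\theta$. Apply the second bound of Lemma A.3 for small $\theta$, and the first bound otherwise. In all states, $\mathcal D\psi\le-\nu/(2C)$. Conditionally on the first block,

$$\mathbb E|v_L|^{2t}\le|v_1|^{2t}e^{-t\nu(L-1)/(2C)}.\tag{16}$$

Since $\rho\ge2/|v_L|^2$, Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

### C.2 Proof of Theorem 5.1 in the Main Text

Put $z=x+\delta\dot x$, with $\delta\downarrow0$ along a sequence. The one-block estimates hold for all states, so $z$ need not have unit pixels. For $d=q=1$, divide (16) by $\delta^{2t}$ and apply Fatou's lemma and Borel–Cantelli.

In the convolutional case, let $\mathcal X$ consist of the shifts of $x$ and $z$. The map $f^{(1)}(x)$ is $\sqrt{1-p}\,\mathbf V^{(0)}x$ plus a term independent of $\mathbf V^{(0)}$, so its shifts are almost surely distinct. Its wedge product with its derivative along $\dot x$ is a nonzero polynomial in $\mathbf V^{(0)}$, so $\mathcal J_1>0$ almost surely. Condition on the first block. For small $\delta$ it produces a valid state.

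As in Step 1 of Section B.1, the function

$$\mathcal L'=\psi^2_{xz}+\Lambda_0\ell_1+K\ell_0$$

has $\mathcal D\mathcal L'\le-c\tau\le-c/C$ whenever $\psi^2_{xz}\ge M'$. Let $\mathcal G_\delta$ be the event that $\psi^2_{xz}\ge M'$ at depths $1,\dots,L-1$. Then

$$\mathbb E\big[e^{t\mathcal L'_L}\mathbf 1_{\mathcal G_\delta}\big]\le e^{t\mathcal L'_1-ct(L-1)/C}.$$

By (5), $\mathcal L'\ge-2\log(C|v_{xz}|)-K$. Also $\mathcal L'_1\le2\log(1/\delta)+O(1)$ as $\delta\downarrow0$. For fixed $L$, almost surely $\mathcal G_\delta$ holds for all small $\delta$, because $|v_{xz}|\to0$ at each depth while $\bar\phi_x>0$ does not depend on $\delta$.

Multiplying by $\delta^{2t}$ and applying Fatou's lemma gives

$$\mathbb E\,\mathcal J_L^{-2t}\le K'e^{-ctL/C},$$

where $K'$ depends on $C$ and the first block but not on $L$. Markov's inequality and Borel–Cantelli complete the proof. ∎
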